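# On the Minimizers That Projected Bures-Wasserstein Gradient Descent Can Miss

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected Bures-Wasserstein (BW) gradient descent minimizes a smooth, strongly convex function over a convex set of covariance matrices at a linear rate, provided the eigenvalues of its iterates stay away from zero. We ask for which positive definite minimizers this proviso holds automatically. For small steps the answer is the same for every objective: the method finds the minimizer on every compact convex constraint set if and only if the dimension is at most two or the minimizer is a multiple of the identity. In all other cases, a single convex set makes the method converge to a wrong, rank-one matrix from an open set of initializations, for every sufficiently small step size. At a fixed step size, we bound the optimality defect of a limit by the gap between an arithmetic and a geometric mean of eigenvalues, and we show that this bound is sharp.

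## 1. Introduction

We study the problem
$$\min_\Sigma f(\Sigma)\quad\text{subject to }\Sigma\in C,\tag{1}$$
where $C$ is a compact convex set of $n\times n$ positive semidefinite matrices and $f$ is $C^2$, $\beta$-smooth and $\alpha$-strongly convex. Convexity and smoothness are always meant in the Euclidean sense. Projected BW gradient descent is the iteration
$$\Sigma_{k+1}=\Pi_C\big((I-\eta Df(\Sigma_k))\,\Sigma_k\,(I-\eta Df(\Sigma_k))\big),\tag{2}$$
where $\Pi_C$ is the projection in BW distance.

Fan et al. (2024), whose step size is half of our $\eta$, give a linear rate for (2) under their Assumption 4.5: the eigenvalues of all iterates lie in a compact subinterval of $(0,\infty)$. When the minimizer $\Sigma^\star$ is positive definite, one expects this assumption to be removable. Problem (1) has no spurious local minimum, every iterate is positive definite, and $\Sigma^\star$ is the only positive definite fixed point. This suggests a question:

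*Which positive definite minimizers does (2) find, whatever the constraint set?*

**Theorem 1.1.** *Fix $f$ and $\Sigma^\star\succ0$, and consider the sets $C$ for which $\Sigma^\star$ solves (1).*

1. *Suppose that $n\le2$ or that $\Sigma^\star$ is a multiple of $I$. For every such $C$, every sufficiently small $\eta$ and every positive definite $\Sigma_0\in C$, the iterates converge linearly to $\Sigma^\star$.*
2. *Otherwise, there are such a set $C$ and a rank-one matrix $\bar\Sigma\in C$ with the following property. For every sufficiently small $\eta$, the iterates converge linearly to $\bar\Sigma$ from a nonempty open subset of $C$. The set $C$ has nonempty interior, which contains $\Sigma^\star$ if $Df(\Sigma^\star)=0$.*

For instance, the method can fail to minimize $\|\Sigma-\mathrm{diag}(1.01,1,1)\|_F^2$ because of a convex constraint that is inactive at the solution. For $\|\Sigma-I\|_F^2$, no constraint set containing $I$ has this effect.

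### 1.1. Our Contributions

**Classification of the minimizers that can be missed.** Theorem 1.1 removes the eigenvalue assumption for exactly those minimizers for which it can be removed. The failure persists under variable step sizes (Theorem 4.5). It also rules out iteration bounds in terms of $f,\Sigma^\star,\Sigma_0,\eta$ alone, even for polytopes of positive definite matrices (Corollary 4.6).

**A sharp optimality condition for limits.** At a fixed step size, a limit satisfies the first-order condition for (1) up to an explicit error, which is an arithmetic-geometric mean gap divided by $\eta$ (Theorem 3.2). The error vanishes unless at least two eigenvalues collapse. Theorem 4.4 shows that it is optimal for linear objectives and for an explicit range of strongly convex ones.

### 1.2. Related Works

**Eigenvalue control in BW descent.** The closest work is Fan et al. (2024), whose conditional theorem is consistent with ours. Other eigenvalue bounds use the structure of the loss. For barycenters, see Chewi et al. (2020) and Altschuler et al. (2021). Afham (2026) exhibits a transient violation of the natural eigenvalue floor at unit step and restores the floor by clipping. Zhang & Peyré (2026) use conservation laws for losses that depend on one off-diagonal block. We know of no earlier example in which (2) collapses although the minimizer is positive definite.

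**Optimality of limits.** Chizat & Bach (2018) show, under regularity, homogeneity and support conditions, that limits of Wasserstein gradient flows of convex functionals are optimal. Theorem 1.1 shows that the analogue for (2) is false. Wrong limits of projected gradient methods are known for nonconvex objectives (Nouiehed et al., 2018) and for rank constraints (Levin et al., 2021). Here both the objective and the constraint are convex.

**Products of transport maps.** We use the theorem of Ballantine (1968), whose connection with Gaussian optimal transport is developed by Abdelgalil & Georgiou (2024; 2025). The idea of stabilizing a linear system by mixing its expanding and contracting directions comes from control theory (Meerkov, 1980; Crauel et al., 2007). Our contribution is to make the normal vectors of a fixed convex set supply this control.

## 2. Backgrounds

**Notations.** We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ is the operator norm. Put $R=\max_C\|\Sigma\|$ and $L=\max_C\|Df\|$. A step size is *admissible* if
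$$\eta L\le\tfrac12,\qquad \eta\beta R\le\tfrac1{16}.\tag{3}$$
Theorems 3.2, 4.4 and 4.5 also allow $\alpha=0$, and in particular linear $f$.

### 2.1. BW Geometry

We use the following standard facts (Bhatia et al., 2019). The BW distance satisfies
$$d^2(A,B)=\mathrm{tr}\big(A+B-2(B^{1/2}AB^{1/2})^{1/2}\big)=\min\{\|U-U'\|_F^2: UU^\top=A,\ U'U'^\top=B\}.$$
For $A,B\succ0$, the transport map $T_{A,B}$ is the unique $T\succ0$ with $TAT=B$. It is smooth in $(A,B)$, and $d(A,B)=\|(T_{A,B}-I)U\|_F$ whenever $UU^\top=A$. On positive definite matrices, $d^2(\cdot,B)$ is strictly convex, with gradient $I-T_{A,B}$ at $A$.

### 2.2. Multiplier Form of the Update

To a pair $\Sigma,\Sigma^+\succ0$ we attach $G=Df(\Sigma)$ and $P=I-\eta G$, assumed positive definite. We then define $Q\succ0$, $H$ and $N$ by
$$Q\Sigma^+Q=P\Sigma P,\qquad H=(Q-P)/\eta,\qquad N=H-G.\tag{4}$$

**Lemma 2.1.** *Suppose $C$ contains a positive definite matrix. The iterate following $\Sigma$ is unique and positive definite. A positive definite $\Sigma^+\in C$ is that iterate if and only if*
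$$\langle N,Y-\Sigma^+\rangle\le0\quad\text{for all }Y\in C.\tag{5}$$

*Proof.* Let $B=P\Sigma P$. If $A\in C$ is singular and $Y\in C$ is positive definite, replacing $A$ by $(1-t)A+tY$ increases $\mathrm{tr}(B^{1/2}AB^{1/2})^{1/2}$ by at least $c\sqrt t-O(t)$ for some $c>0$. So minimizers of $d^2(\cdot,B)$ are positive definite. Strict convexity gives uniqueness, and the gradient at $\Sigma^+$ is $I-Q=-\eta N$. ∎

Condition (5) is a form of Proposition 4.2 of Fan et al. (2024).

### 2.3. Normalized Coordinates

Let $\bar\Sigma\succeq0$ have a kernel of dimension $m$. Put $\bar G=Df(\bar\Sigma)$, and suppose $\bar P=I-\eta\bar G\succ0$. The substitution
$$\Sigma\mapsto\bar P^{1/2}\Sigma\bar P^{1/2},\qquad M\mapsto\bar P^{-1/2}M\bar P^{-1/2}\quad(M=P,Q,G,H,N)$$
preserves (4) and (5), and $G$ remains the gradient of the transformed objective. In these *normalized coordinates*, $P\to I$ as $\Sigma\to\bar\Sigma$.

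In either coordinate system we choose an orthonormal basis whose last $m$ vectors span $\ker\bar\Sigma$. We write $Y_{22}$ for the corresponding $m\times m$ block of $Y$, and we pad $m\times m$ matrices with zeros when needed.

For $Y\succeq0$, let $s_1\ge\dots\ge s_m$ be the eigenvalues of $Y_{22}$ in normalized coordinates. In the original coordinates, they are the eigenvalues of the form $y^\top Yy$ relative to $y^\top\bar P^{-1}y$ on $\ker\bar\Sigma$. Define
$$a=\frac1m\sum_is_i,\qquad g=\Big(\prod_is_i\Big)^{1/m},\qquad\Delta=\langle\bar G,\bar\Sigma-Y\rangle,$$
with $a=g=0$ if $m=0$. A point $\bar\Sigma\in C$ solves (1) exactly when $\Delta\le0$ for all $Y\in C$.

## 3. Analysis of the Limit Points

In this section $\eta$ is constant and admissible, and $\Sigma_0\in C$ is positive definite. For one step, put
$$U^+=(\Sigma^+)^{1/2},\qquad U=P^{-1}QU^+,\qquad\delta=\|P^{1/2}(U-U^+)\|_F.$$
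Then $UU^\top=\Sigma$ and $\eta HU^+=P(U-U^+)$. The following estimates are proved in Appendix A.

**Lemma 3.1.** *For every $Y\in C$,*
$$\eta\langle G,\Sigma-\Sigma^+\rangle\ge\delta^2,\qquad f(\Sigma)-f(\Sigma^+)\ge\frac{3\delta^2}{4\eta},\tag{6}$$
$$\langle H,\Sigma^+-Y\rangle\ge f(\Sigma^+)-f(Y)+\frac\alpha2\|\Sigma-Y\|_F^2-\frac{\delta^2}{4\eta},\tag{7}$$
$$\langle P,\Sigma-\Sigma^+\rangle=2\eta\langle H,\Sigma^+\rangle+\delta^2,\tag{8}$$
$$f(\Sigma^+)-f(\Sigma^\star)\le\frac{f(\Sigma)-f(\Sigma^\star)}{1+\eta\alpha\lambda_{\min}(\Sigma^+)/5}.\tag{9}$$

### 3.1. An Optimality Condition for Limits

**Theorem 3.2.** *The iterates have a limit point $\bar\Sigma$ such that $f(\Sigma_k)\downarrow f(\bar\Sigma)$ and*
$$\eta\,\Delta\le m\,(a-g)\quad\text{for every }Y\in C.\tag{10}$$
*In particular, $\bar\Sigma$ is optimal if $m\le1$.*

*Proof.* Condition (5) with $Y=\Sigma_0$ gives
$$\lambda_{\min}(\Sigma_0)\,\mathrm{tr}\,Q\le\mathrm{tr}\,\Sigma_0+\langle Q,\Sigma^+\rangle=\mathrm{tr}\,\Sigma_0+\langle PU,U^+\rangle,$$
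so the $Q_k$ are bounded. By (6), $\delta_k\to0$. Hence $\Sigma_{k+1}-\Sigma_k\to0$ and $(Q_k-P_k)\Sigma_{k+1}\to0$.

Since $\det\Sigma_k$ is bounded above, the ratio $\det\Sigma_k/\det\Sigma_{k+1}=(\det Q_k/\det P_k)^2$ has upper limit at least $1$. Choose a subsequence attaining this upper limit along which $\Sigma_k\to\bar\Sigma$ and $Q_k\to Q$.

In normalized coordinates, $\det Q\ge1$ and $(Q-I)\bar\Sigma=0$. Thus $Q=\mathrm{diag}(I,A)$ with $A\succ0$ and $\det A\ge1$. Passing to the limit in (5) gives
$$\eta\Delta\le-\langle Q-I,Y-\bar\Sigma\rangle=ma-\langle A,Y_{22}\rangle.$$
The AM-GM inequality for the eigenvalues of $A^{1/2}Y_{22}A^{1/2}$ gives $\langle A,Y_{22}\rangle\ge mg$. ∎

### 3.2. Convergence without an Eigenvalue Assumption

**Corollary 3.3.** *Let $\Sigma^\star$ have extreme eigenvalues $0<\lambda_-\le\lambda_+$. The iterates converge linearly to $\Sigma^\star$ if*
$$\eta\alpha\lambda_-^2>\Big(\sqrt{(1+\eta L)\lambda_+}-\sqrt{(1-\eta L)\lambda_-}\Big)^2.\tag{11}$$
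*For $\Sigma^\star=sI$, this holds whenever $2\eta L^2<\alpha s$.*

*Proof.* Take $Y=\Sigma^\star$ in (10), and suppose $m\ge1$. Strong convexity and the optimality of $\Sigma^\star$ give $\Delta\ge\alpha\|\bar\Sigma-\Sigma^\star\|_F^2\ge\alpha m\lambda_-^2$.

Averaging the inequalities $s_i+s_1s_m/s_i\le s_1+s_m$ gives $a+s_1s_m/g\le s_1+s_m$. Therefore $a-g\le(\sqrt{s_1}-\sqrt{s_m})^2$. All $s_i$ lie in $[(1-\eta L)\lambda_-,(1+\eta L)\lambda_+]$, so (10) contradicts (11).

Hence $m=0$ and $\bar\Sigma=\Sigma^\star$. Since $f(\Sigma_k)\downarrow f(\Sigma^\star)$, the whole sequence converges, and (9) gives the rate. For $\Sigma^\star=sI$, the right side of (11) is at most $2s\eta^2L^2$. ∎

For a scalar minimizer we can also bound the time until the iterates are well conditioned (Appendix B).

**Proposition 3.4.** *Let $\Sigma^\star=sI$ and $16n\eta L^2\le\alpha s$. Put $\mathcal L(\Sigma)=\mathrm{tr}\,\Sigma-ns-s\log\det(\Sigma/s)$. Then $\Sigma_k\succeq sI/2$ for all $k\ge8\mathcal L(\Sigma_0)/(\eta\alpha s^2)$.*

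In dimension two, Theorem 3.2 leaves only the case $\bar\Sigma=0$. Appendix C treats it by following the normalized matrices $\Sigma_k/\mathrm{tr}\,\Sigma_k$.

**Proposition 3.5.** *If $n\le2$, then $\Sigma_k\to\Sigma^\star$ for every admissible step size.*

## 4. Construction of Trapping Sets

We say that $C$ *traps at $\bar\Sigma$* if it has nonempty interior and the iterates converge to $\bar\Sigma$ from a nonempty open subset of $C$.

We will prescribe a trajectory and take $C$ to be its convex hull together with a ball around $Y$. The large part of each iterate moves along a parabola. The block on $\ker\bar\Sigma$ shrinks so quickly that the curvature of this parabola enforces (5).

### 4.1. Contracting Products of Positive Definite Matrices

**Lemma 4.1.** *Let $A_*\succ0$ be a diagonal $m\times m$ matrix, and let $0<\zeta<(\det A_*)^{1/m}$. There is a periodic sequence $0\prec A_k\preceq A_*$ with $(A_0\cdots A_{k-1})^{-1}=o(\zeta^{-k})$.*

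*Proof.* Let $O$ be the matrix of an $m$-cycle, with one sign changed if necessary so that $\det O=1$. By Ballantine (1968), every real matrix with positive determinant is a finite product of real symmetric positive definite matrices. After scaling the factors, some multiple $cO$ with $c>0$ is a product of $\ell$ positive definite matrices, each $\preceq A_*$.

Append $p$ copies of $A_*$ and repeat periodically. Conjugation by $O$ cycles the entries of a diagonal matrix, so
$$(cOA_*^p)^m=\pm c^m(\det A_*)^pI.$$
For large $p$ we have $c^m(\det A_*)^p>\zeta^{m(\ell+p)}$. ∎

### 4.2. Candidate Iterates and Their Multipliers

The next bound is independent of the conditioning of $\Sigma$, which lets us work arbitrarily close to singular matrices. It is proved in Appendix D.

**Lemma 4.2.** *For each $c\in(0,1)$ there are $c_1,c_2>0$ with the following property. If $cI\preceq Q_0\preceq c^{-1}I$ and $M$ is a square matrix with $\|M-Q_0\|_F\le c_1$, then*
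$$\|T_{\Sigma,M\Sigma M^\top}-Q_0\|_F\le c_2\|M-Q_0\|_F\quad\text{for every }\Sigma\succ0.$$

The rest of this subsection applies in both original and normalized coordinates. Fix $Y\succ0$ and a singular $\bar\Sigma\succeq0$ with $\bar G\bar\Sigma\ne0$. Choose the basis so that $Y_{22}$ is diagonal, and let $v$ be the basis vector of its largest eigenvalue. Write $K_v=v^\top Kv$.

Consider the symmetric matrices $X$ with $X_{22}=0$ whose lower left block has the form $vy^\top$. They form a space of dimension at least two, and $X\bar\Sigma\neq0$ for each nonzero member. So we can choose one such that
$$V=X\bar\Sigma+\bar\Sigma X\quad\text{satisfies}\quad\langle\bar G,V\rangle=0,\qquad\langle X,V\rangle=2\,\mathrm{tr}(X\bar\Sigma X)=1.$$
Then $(X\bar\Sigma X)_{22}=q\,vv^\top$ for some $q\ge0$. If $\bar\Sigma$ has rank at least two or commutes with $\bar G$, we can also make the upper left block of $X$ zero, which gives $q=\frac12$.

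Put $h=D^2f(\bar\Sigma)[V,V]\ge0$. For $b\in\mathbb R$, small $x>0$ and an invertible $m\times m$ matrix $Z$, define the positive definite matrix
$$\begin{aligned}\Sigma(x,Z)&=(I+xX+bx^2\bar G)\,\bar\Sigma\,(I+xX+bx^2\bar G)+ZZ^\top\\&=\bar\Sigma+xV+x^2W+O(x^3)+ZZ^\top.\end{aligned}\tag{12}$$
Here $W=X\bar\Sigma X+b(\bar G\bar\Sigma+\bar\Sigma\bar G)$, so $W_{22}=q\,vv^\top$. Since $\mathrm{tr}(\bar G\bar\Sigma\bar G)>0$, the choice of $b$ lets us prescribe $w=\langle\bar G,W\rangle$ arbitrarily.

**Lemma 4.3.** *Let $\Sigma=\Sigma(x,Z)$ and $\Sigma^+=\Sigma(x^+,Z^+)$ vary along a sequence with $x\to0$ and $P\to I$. Suppose that $\eta$ and a symmetric $m\times m$ matrix $K$ stay bounded, that $I+\eta K$ is uniformly positive definite, and that*
$$0<x^+\le x,\qquad x-x^+=O(\eta x),\qquad Z^+=o(x),\qquad Z=(I+\eta K+o(\eta))Z^+.$$
*Then the matrix $N$ in (4) satisfies $N=K-\bar G+o(1)$, and*
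$$\begin{aligned}\langle N,V\rangle&=(x-x^+)/\eta-hx-2qK_vx^++o(x),\\\langle N,W\rangle&=qK_v-w+o(1),\\\langle N,Y-\Sigma^+\rangle&=\langle K,Y_{22}\rangle+\Delta+o(1).\end{aligned}\tag{13}$$

The proof is in Appendix E.

### 4.3. Verifying the Projection Condition at a Given Step Size

**Theorem 4.4.** *Let $\bar\Sigma\succeq0$ be singular with $\bar G\bar\Sigma\ne0$, and let $Y\succ0$ satisfy $\Delta>0$. Assume $\eta\|\bar G\|\le\frac12$ and $\varepsilon:=12\eta\beta\|\bar\Sigma\|<1$. Suppose that one of the following holds:*

- *(a) $\eta\Delta<m\big(a-g/(1-\varepsilon)\big)$;*
- *(b) $\eta\Delta<m(a-g)$ and $g<(1-\varepsilon)s_1$, and $\bar\Sigma$ has rank at least two or commutes with $\bar G$.*

*Then every neighborhood of the segment $[\bar\Sigma,Y]$ contains a constraint set that has $Y$ in its interior and traps at $\bar\Sigma$, with linear convergence.*

If $\eta$ satisfies (3) strictly on the segment, it is therefore admissible for such a set. For linear $f$ we have $\varepsilon=0$, and (a) is exactly the strict form of (10). Case (b) reaches the same threshold for strongly convex objectives.

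*Proof.* We work in normalized coordinates. There $f$ is $4\beta$-smooth, the norm of $\bar\Sigma$ has grown by a factor at most $3/2$, and $\|V\|_F^2\le2\|\bar\Sigma\|$. Hence $\eta h\le\varepsilon$.

**Choosing the parameters.** Pick $\theta>1$ with $\eta\Delta<m(a-\theta g)$. In case (a), require also $\theta(1-\varepsilon)>1$. Set
$$A_*=\theta g\,Y_{22}^{-1},\qquad\tau=v^\top A_*v=\theta g/s_1.$$
Then $\det A_*=\theta^m$, and $\tau<1$ because $\theta g<a\le s_1$.

The number $(1-\eta h)\theta-1+2q(1-\tau)$ is positive. In case (a) this is immediate. In case (b) we take $q=\frac12$, and the number equals $\theta(1-\eta h-g/s_1)$. We may thus choose $\zeta\in(1,\theta)$, and then $b$, so that
$$2\eta w=(1-\eta h)\zeta-1,\qquad c_*:=w+q(1-\tau)/\eta>0.$$
With $A_k$ from Lemma 4.1, put
$$x_k=\zeta^{-k},\qquad Z_k=(A_0\cdots A_{k-1})^{-1},\qquad\Sigma_k=\Sigma(x_k,Z_k).$$
Also set $x_\infty=0$ and $\Sigma_\infty=\bar\Sigma$.

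**Verifying (5) on the trajectory.** Since $Z_k=A_kZ_{k+1}$, Lemma 4.3 applies to $(\Sigma_k,\Sigma_{k+1})$ with $K_k=(A_k-I)/\eta$. Writing $\kappa_k=w-q(K_k)_v\ge c_*$, we get
$$\langle N_k,V\rangle=2\kappa_kx_{k+1}+o(x_{k+1}),\qquad\langle N_k,W\rangle=-\kappa_k+o(1).$$
By (12) and $Z_j=o(x_j)$,
$$\langle N_k,\Sigma_j-\Sigma_{k+1}\rangle=-\kappa_k(x_j-x_{k+1})^2+o(x_j^2+x_{k+1}^2),$$
uniformly over $k\ge k_0$ and $k_0\le j\le\infty$, as $k_0\to\infty$. For $j\ne k+1$ we have $|x_j-x_{k+1}|\ge(1-\zeta^{-1})\max\{x_j,x_{k+1}\}$. So for large $k_0$ and some $c>0$,
$$\langle N_k,\Sigma_j-\Sigma_{k+1}\rangle\le-c\,x_{k+1}^2\qquad(j\ne k+1).\tag{14}$$

**Verifying (5) near $Y$.** By (13) and $A_k\preceq A_*$,
$$\eta\langle N_k,Y-\Sigma_{k+1}\rangle\le m(\theta g-a)+\eta\Delta+o(1),$$
which is below a negative constant for large $k$. The $N_k$ are bounded, so the same holds with $Y$ replaced by any point of a small closed ball $\mathcal B$ of positive definite matrices around $Y$.

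Let $C=\mathrm{conv}(\mathcal B\cup\{\Sigma_j:k_0\le j\le\infty\})$. This set is compact, and it is as close to the segment as we wish. By Lemma 2.1, the algorithm maps $\Sigma_k$ to $\Sigma_{k+1}$ for all $k\ge k_0$.

Finally, keep $\Sigma^+=\Sigma_{k_0+1}$ fixed and perturb $\Sigma=\Sigma_{k_0}$. The matrix $N$ varies continuously, and both (14) and the inequality on $\mathcal B$ have a fixed margin. Hence a whole neighborhood of $\Sigma_{k_0}$ is mapped to $\Sigma_{k_0+1}$. This neighborhood meets the interior of $C$. ∎

### 4.4. Verifying the Projection Condition for All Small Step Sizes

The set just constructed depends on $\eta$. Replacing the sequence by a curve removes this dependence.

**Theorem 4.5.** *Let $\bar\Sigma\succeq0$ satisfy $\bar G\bar\Sigma\ne0$. Let $Y\succ0$ have a compression to $\ker\bar\Sigma$ that is not a multiple of the identity. Then there are $\bar\eta>0$ and a constraint set $C$, with $Y$ in its interior, that traps at $\bar\Sigma$ for every step sequence with $0<\eta_k\le\bar\eta$ and $\sum\eta_k=\infty$. Convergence is linear for constant steps. The trapped trajectories can be confined to any prescribed neighborhood of $\bar\Sigma$.*

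*Proof.* We work in the original coordinates. Let $a_0>g_0$ be the arithmetic and geometric means of the eigenvalues of $Y_{22}$. Choose $\theta\in(1,a_0/g_0)$, and put $A_*=\theta g_0Y_{22}^{-1}$ and $K_*=A_*-I$. Then $(K_*)_v<0$ and $\langle K_*,Y_{22}\rangle<0$.

**Choosing the curve.** Apply Lemma 4.1 with some $\zeta\in(1,\theta)$, and set $K(t)=\log A_k$ on $[k,k+1)$. Then $K(t)\preceq A_k-I\preceq K_*$, and the monodromy matrix of the periodic equation $\dot Z=-K(t)Z$ has spectral radius below $1$. Both properties survive convolution of $K$ with a sufficiently narrow smooth probability density.

Put $\nu=h+2$, and replace $K(t)$ by $\omega K(\omega t)$ with $\omega$ large. We obtain a smooth periodic $K$ whose fundamental solution $Z$ satisfies
$$K_v(t)\le0,\qquad\langle K(t),Y_{22}\rangle\le-2|\Delta|-2,\qquad Z(t)=o(e^{-\nu t}).$$
Choose $b$ so that $w=1$. Define $\gamma(x)=\Sigma(x,Z(t))$ for $x=e^{-\nu t}$, and $\gamma(0)=\bar\Sigma$. The matrix $ZZ^\top$ and its first two $t$-derivatives are $o(x^2)$. Therefore
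$$\gamma'(x)=V+2xW+o(x),\qquad\gamma''(x)=2W+o(1).$$

**Locating the next iterate.** For $u\in[\frac12,\frac32]$, let $N(u)$ be attached to the pair $\Sigma=\gamma(x)$, $\Sigma^+=\gamma(x^+)$, where $x^+=xe^{-\nu\eta u}$. As $x,\eta\to0$, Lemma 4.3 applies with the matrix $uK(t)$. Consequently, as $x_0,\bar\eta\to0$,
$$\begin{aligned}\langle N(u),\gamma'(x^+)\rangle&=x\,[(u-1)\nu+o(1)],\\\langle N(u),\gamma''(y)\rangle&=2quK_v(t)-2+o(1)\le-2+o(1),\\\langle N(u),Y-\Sigma^+\rangle&\le-1+o(1),\end{aligned}\tag{15}$$
uniformly over $u$, over $x,y\in(0,x_0]$ and over $\eta\le\bar\eta$.

Fix small $x_0$ and $\bar\eta$, and a small closed ball $\mathcal B$ of positive definite matrices around $Y$. Let $C=\mathrm{conv}(\mathcal B\cup\gamma([0,x_0]))$.

The first line of (15) has opposite signs at $u=\frac12$ and $u=\frac32$, so it vanishes at some $u$. For this $u$, the second line shows that $y\mapsto\langle N(u),\gamma(y)\rangle$ is concave, and hence maximal at $x^+$. The third line and the boundedness of $N(u)$ give (5) on $\mathcal B$. By Lemma 2.1, the next iterate is $\gamma(x^+)$.

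The iterates therefore stay on the curve, with $x_{k+1}\le e^{-\nu\eta_k/2}x_k$. For a given first step size, the strict inequalities just used persist when $\Sigma=\gamma(x_0)$ is perturbed. So a neighborhood of $\gamma(x_0)$ lands on the curve in one step. ∎

### 4.5. Proof of Theorem 1.1

Part 1 follows from Corollary 3.3, Proposition 3.5 and (9).

For part 2, put $G^\star=Df(\Sigma^\star)$. We look for $\bar\Sigma=yy^\top\neq0$ with three properties.

First, if $G^\star\ne0$, we require $\langle G^\star,yy^\top-\Sigma^\star\rangle>0$. This holds on a nonempty open set: take a long eigenvector for a positive eigenvalue of $G^\star$ if there is one, and any short $y$ otherwise.

Second, the compression of $\Sigma^\star$ to $y^\perp$ must not be scalar. If it equals $sI$, then $s$ is the second largest eigenvalue of $\Sigma^\star$, by interlacing and $n\ge3$. The nonzero quadratic form $\Sigma^\star-sI$ vanishes on at most two hyperplanes. So this requirement excludes at most two lines.

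Third, we need $\bar G\bar\Sigma\ne0$. Since $t\mapsto f(tyy^\top)$ is strictly convex, this excludes at most one point of each ray.

A suitable $y$ therefore exists. Apply Theorem 4.5 with $Y=\Sigma^\star$. If $G^\star=0$, we are done. Otherwise, confine the trapped trajectories to the interior of the half-space $\{\Sigma:\langle G^\star,\Sigma-\Sigma^\star\rangle\ge0\}$, and intersect $C$ with this half-space. The trajectories are unchanged, and $\Sigma^\star$ becomes the minimizer. ∎

**Corollary 4.6.** *In case 2 of Theorem 1.1, fix a sufficiently small $\eta$ and a trapped $\Sigma_0$. The number of steps needed to reach $f(\Sigma_k)<f(\bar\Sigma)$ is unbounded over the polytopes of positive definite matrices that contain $\Sigma_0$ and have minimizer $\Sigma^\star$.*

*Proof.* Replacing $C$ by its subset $\mathrm{conv}\{\Sigma^\star,\Sigma_0,\dots,\Sigma_j\}$ leaves the first $j$ steps unchanged. ∎

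## 5. A Worked Example

Let $f(\Sigma)=\frac12\|\Sigma-\Sigma^\star\|_F^2$, with
$$Y=\Sigma^\star=\mathrm{diag}(1,\tfrac32,1),\qquad\bar\Sigma=\mathrm{diag}(\tfrac12,0,0).$$
On the segment $[\bar\Sigma,\Sigma^\star]$, condition (3) reads $\eta\le1/24$. We have $\Delta=\frac72$, $s_1=\frac32+\frac94\eta$ and $s_2=1+\eta$. Condition (10) becomes $\frac72\eta\le(\sqrt{s_1}-\sqrt{s_2})^2$, which is equivalent to
$$143\eta^2+260\eta\le4,\qquad\text{that is,}\qquad\eta\le\eta_c\approx0.01526.$$
For $\eta<\eta_c$, Theorem 4.4(b) applies, because $\bar G$ commutes with $\bar\Sigma$ and $g/s_1\le\sqrt{2/3}<1-6\eta$.

Thus $\eta_c$ is the exact threshold. Below it, some convex set with $\Sigma^\star$ in its interior traps at $\bar\Sigma$. For admissible steps above it, no constraint set containing $\Sigma^\star$ has a positive definite trajectory converging to $\bar\Sigma$. This trap is excluded by taking a larger step.

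## 6. Conclusion

Euclidean strong convexity and a positive definite minimizer do not make projected BW gradient descent globally convergent. With small steps, they do so exactly in dimension at most two or when the minimizer is scalar.

Three points remain open. We have not decided the equality case of (10), nor whether (10) is sufficient outside the hypotheses of Theorem 4.4. The open sets of trapped initializations that we construct lie near $\bar\Sigma$ and may depend on the step size. Finally, our sets have infinitely many extreme points, and we do not know whether a fixed polytope or spectrahedron can trap the method at a non-optimal point.

## A. Proof of Lemma 3.1

Put $E=U-U^+$, so that $(Q-P)U^+=PE$ and
$$\Sigma-\Sigma^+=EU^{+\top}+U^+E^\top+EE^\top.$$
Pairing this identity with $P$ gives (8). Pairing it with $Q-P$, and using (5) at $Y=\Sigma$, gives
$$\eta\langle G,\Sigma-\Sigma^+\rangle\ge\eta\langle H,\Sigma-\Sigma^+\rangle=\delta^2+\langle Q,EE^\top\rangle\ge\delta^2.$$
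Since $\Sigma-\Sigma^+=EU^\top+U^+E^\top$ and $P\succeq I/2$, condition (3) yields
$$\tfrac\beta2\|\Sigma-\Sigma^+\|_F^2\le4\beta R\delta^2\le\delta^2/(4\eta).$$
Smoothness now gives (6). For (7), condition (5) gives
$$\langle H,\Sigma^+-Y\rangle\ge\langle G,\Sigma^+-\Sigma\rangle+\langle G,\Sigma-Y\rangle.$$
Apply smoothness to the first term and strong convexity to the second.

For (9), let $\epsilon,\epsilon^+$ be the objective gaps at $\Sigma,\Sigma^+$, and let $\lambda=\lambda_{\min}(\Sigma^+)$. We have $\eta^2\lambda\|H\|_F^2\le\|PE\|_F^2\le\frac32\delta^2$, and
$$\langle H,\Sigma^+-\Sigma^\star\rangle\le\frac{\|H\|_F^2}\alpha+\frac\alpha4\|\Sigma^+-\Sigma^\star\|_F^2\le\frac{\|H\|_F^2}\alpha+\frac{\epsilon^+}2.$$
Using (7), then (6) and $\eta\alpha\lambda\le1$, we obtain
$$\epsilon^+\le\Big(\frac3{\eta\alpha\lambda}+\frac12\Big)\frac{\delta^2}\eta\le\frac5{\eta\alpha\lambda}(\epsilon-\epsilon^+).\qquad∎$$

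## B. Proof of Proposition 3.4

We adapt the usual relative entropy argument for mirror descent. By (6) and (8),
$$\mathrm{tr}(\Sigma-\Sigma^+)\ge2\eta\langle H,\Sigma^+\rangle+2\delta^2.$$
Recall that $\log(1+t)\le t$, and that $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$. Hence
$$\log\det\Sigma-\log\det\Sigma^+=2\log\det Q-2\log\det P\le2\eta\,\mathrm{tr}H+2n\eta^2L^2.$$
Together with (7), these give
$$\mathcal L(\Sigma)-\mathcal L(\Sigma^+)\ge2\eta\big(f(\Sigma^+)-f(sI)\big)-2sn\eta^2L^2.$$
Summing, and using $\mathcal L\ge0$ and the monotonicity of $f(\Sigma_k)$,
$$f(\Sigma_k)-f(sI)\le\frac{\mathcal L(\Sigma_0)}{2\eta k}+sn\eta L^2\le\frac{\alpha s^2}8.$$
Strong convexity gives $\|\Sigma_k-sI\|_F\le s/2$. ∎

## C. Proof of Proposition 3.5

By Theorem 3.2, it suffices to exclude the case in which $n=2$ and the limit point $\bar\Sigma=0$ is not optimal. Normalize $f(0)=0$, so that $f(\Sigma_k)\ge0>f(\Sigma^\star)$.

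**The whole sequence tends to zero.** The function $\rho(\Sigma)=\mathrm{tr}\,\Sigma-\eta f(\Sigma)$ is concave with gradient $P$. By (8), and (7) with $Y=0$,
$$\rho(\Sigma)-\rho(\Sigma^+)\ge\langle P,\Sigma-\Sigma^+\rangle\ge\eta\alpha\|\Sigma\|_F^2.$$
Since $\rho$ is bounded on $C$, we get $\Sigma_k\to0$.

**Limits of rescaled steps.** Pass to normalized coordinates at $0$. Then $P_k\to I$ and $\eta N_k=Q_k-I-\eta\bar G+o(1)$. Put
$$r_k=\mathrm{tr}\,\Sigma_k,\qquad\phi_k=\eta\langle\bar G,\Sigma_k\rangle/r_k,\qquad\psi_k=\log(\det\Sigma_k/r_k^2).$$
The sequence $\phi_k$ is bounded, and $\psi_k\le0$. The $Q_k$ are bounded by the proof of Theorem 3.2, so the set $\Omega$ of limit points of $(\Sigma_{k+1}/r_{k+1},Q_k)$ is compact.

Consider a subsequence converging to $(\sigma,Q)\in\Omega$, and put $\mu_j=\langle Q^j,\sigma\rangle$. Along it,
$$\Sigma_k/r_{k+1}\to Q\sigma Q,\qquad r_k/r_{k+1}\to\mu_2,\qquad\phi_{k+1}\to\phi^+:=\eta\langle\bar G,\sigma\rangle.$$
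We have $\phi^+\ge0$ because $f(\Sigma_{k+1})\ge0$. We now use (5) with three choices of $Y$, dividing by $r_{k+1}$ for the first two.

- The choice $Y=0$ gives $\mu_1-1\ge\phi^+$. Thus $\mu_2\ge\mu_1^2\ge1$, and $\phi_k\to\phi:=\eta\langle\bar G,Q\sigma Q\rangle/\mu_2$.
- The choice $Y=\Sigma_k$ gives $\mu_3-\mu_2-\mu_1+1\le\mu_2\phi-\phi^+$.
- The choice $Y=\Sigma^\star$ gives $\langle Q-I,\Sigma^\star\rangle\le\eta\langle\bar G,\Sigma^\star\rangle\le\eta f(\Sigma^\star)<0$. So $Q$ has an eigenvalue below $1$.

The first two give
$$\mu_2(\phi-\phi^+)\ge\mu_3-\mu_2-\mu_1+1-(\mu_1-1)(\mu_2-1)=\mu_3-\mu_1\mu_2.$$
The $\mu_j$ are the moments of a probability measure on the spectrum of $Q\succeq0$. For independent samples $t,t'$ from this measure,
$$\mu_3-\mu_1\mu_2=\tfrac12\,\mathbb E[(t-t')^2(t+t')].$$
Hence $\xi:=\phi-\phi^+\ge0$. If $\xi=0$, the measure is a point mass, so $\mu_1\ge1$ is an eigenvalue of $Q$. The only other eigenvalue is below $1$, and therefore $\det Q<\mu_1\le\mu_2$.

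**A bounded quantity that diverges.** Along the same subsequence,
$$\psi_{k+1}-\psi_k\to\chi:=2\log(\mu_2/\det Q)\in(-\infty,+\infty].$$
Both $\xi$ and $\chi$ are continuous on $\Omega$, and $\chi>0$ wherever $\xi=0$. The increasing open sets $\{\chi+j\xi>1/j\}$, $j\in\mathbb N$, cover $\Omega$, so one of them equals $\Omega$. For that $j$, the increments of $\psi_k-j\phi_k$ have lower limit at least $1/j$. This sequence is bounded above, which is a contradiction. ∎

## D. Proof of Lemma 4.2

Put $E=M-Q_0$, $M_t=Q_0+tE$ and $Q_t=T_{\Sigma,M_t\Sigma M_t^\top}$ for $t\in[0,1]$. If $\|E\|_F\le c/2$, then $\|M_t^{-1}\|\le2/c$, and $Q_t$ is a smooth path starting at $Q_0$.

Differentiate $Q_t\Sigma Q_t=M_t\Sigma M_t^\top$ and multiply on both sides by $Q_t^{-1/2}$. This gives
$$S\Lambda+\Lambda S=J\Lambda+\Lambda J^\top,$$
where
$$S=Q_t^{-1/2}\dot Q_tQ_t^{-1/2},\qquad\Lambda=Q_t^{1/2}\Sigma Q_t^{1/2},\qquad J=Q_t^{-1/2}EM_t^{-1}Q_t^{1/2}.$$
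In an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i>0$,
$$S_{ij}=\frac{\lambda_jJ_{ij}+\lambda_iJ_{ji}}{\lambda_i+\lambda_j}.$$
This is a convex combination, so $\|S\|_F\le\sqrt2\|J\|_F$.

As long as $\|Q_t-Q_0\|_F\le c/2$, it follows that $\|\dot Q_t\|_F\le c_2\|E\|_F$, with $c_2$ depending only on $c$. Take $c_1=\min\{c/2,\,c/(4c_2)\}$. By continuity the condition then holds on all of $[0,1]$, and integration proves the claim. ∎

## E. Proof of Lemma 4.3

Write $\bar\Sigma=FF^\top$ with $F$ of size $n\times(n-m)$, and set
$$U(x,Z)=\Big[(I+xX+bx^2\bar G)F\ \Big|\ \tbinom0Z\Big].$$
This is a square factor of $\Sigma(x,Z)$. In this appendix, $U=U(x,Z)$ and $U^+=U(x^+,Z^+)$.

**The leading term.** Since $KF=0$, the hypotheses give $U-U^+=O(\eta x)$ and
$$U-(I+\eta K)U^+=\big[\,O(\eta x)\ \big|\ o(\eta)Z^+\big].$$
Moreover $U^+=U(x^+,I)\,\mathrm{diag}(I,Z^+)$, and $U(x^+,I)$ has a bounded inverse. Hence $U(U^+)^{-1}=I+\eta K+o(\eta)$.

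The matrix $M=PU(U^+)^{-1}$ therefore satisfies $M=P+\eta K+o(\eta)$ and $M\Sigma^+M^\top=P\Sigma P$. Lemma 4.2 with $Q_0=P+\eta K$ gives $Q=P+\eta K+o(\eta)$. Thus
$$H=K+o(1),\qquad N=K-\bar G+o(1).$$
The last two lines of (13) follow.

**The component along $V$.** The matrix $P^{-1/2}QP^{-1/2}$ is the transport map from $P^{1/2}\Sigma^+P^{1/2}$ to $P^{1/2}\Sigma P^{1/2}$. By Section 2.1,
$$\eta\|P^{-1/2}HU^+\|_F\le\|P^{1/2}(U-U^+)\|_F=O(\eta x),$$
so $HU^+=O(x)$. Expanding $\Sigma=(I+\eta P^{-1}H)\Sigma^+(I+\eta HP^{-1})$ and using $P\to I$, we obtain
$$\Sigma-\Sigma^+=\eta(H\Sigma^++\Sigma^+H)+o(\eta x).$$

Pair this identity with $X$. Since $X_{22}=0$ and $\langle X,V\rangle=1$, the left side becomes $x-x^++O(\eta x^2)$. On the right side,
$$X\Sigma^++\Sigma^+X=V+x^+(XV+VX)+O(x^2),\qquad(XV+VX)_{22}=2q\,vv^\top.$$
Therefore
$$\langle H,V\rangle=(x-x^+)/\eta-2qK_vx^++o(x).$$
Finally, $\langle\bar G,V\rangle=0$ and $\Sigma=\bar\Sigma+xV+O(x^2)$ give $\langle G,V\rangle=hx+o(x)$. Subtracting proves the first line of (13). ∎
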